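# Hierarchical Clustering and the Ground Truth: The Classification Error of Optimal Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hierarchical stochastic block model (HSBM), the ground-truth trees are exactly those that minimize the expectation of Dasgupta's cost. We ask how many vertices are misplaced by a tree that minimizes the cost of the *observed* graph. When degrees are of order $d\to\infty$, we show that the answer is $ne^{-(J+o(1))d}$ for an explicit exponent $J$. This holds for every HSBM whose bottom clusters have equal sizes, and for every HSBM with two clusters. It gives a sharp threshold, at logarithmic degree, for optimal trees to be ground-truth trees. The earlier guarantee needed degrees of order $\sqrt{n\log n}$ and did not give exact recovery at any density. We also compare $J$ with the best exponent of any estimator. For two clusters, minimizing the cost is statistically optimal if and only if they have the same size and density. For balanced hierarchies with $k$ clusters, it is optimal when edge probabilities grow linearly with depth, and it loses a factor $\Theta(k)$ in the worst case.

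## 1 Introduction

A hierarchical clustering arranges a dataset into nested groups. Dasgupta [1] turned the search for one into an optimization problem by assigning a cost to each cluster tree of a similarity graph. Much is now known about approximating this cost, both in the worst case [3, 4] and on structured inputs [2, 11]. That work presumes that a tree of low cost describes the data well.

Cohen-Addad, Kanade and Mallmann-Trenn [2] support this presumption in two ways. They prove that ground-truth trees of a sufficiently dense HSBM have cost $(1+o(1))\mathrm{OPT}$. They also observe in experiments that low cost goes together with low classification error, and they recommend using the cost to choose among candidate trees. We ask where that recommendation leads if it is followed to the end: *what is the classification error of an optimal tree?* Approximation guarantees cannot settle this, since moving $o(n)$ vertices changes the cost only by a factor $1+o(1)$.

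**Results.** Consider an HSBM with $k$ bottom clusters of linear size and degrees of order $d\to\infty$. We define an exponent $J$ as the minimum of finitely many small convex programs. If the clusters have equal sizes, or if $k=2$, every optimal tree misplaces $ne^{-(J+o(1))d}$ vertices (cf. Theorem 2.4). For $d=\log n$, optimal trees are therefore ground-truth trees if $J>1$, and they are not if $J<1$. For three or more clusters of unequal sizes we obtain exponential upper and lower bounds, which need not match.

We then compare $J$ with the information-theoretic exponent (cf. Theorems 3.1 and 3.2). The cost function uses no model parameters, not even $k$. It nevertheless attains the optimal exponent for the planted bisection, and for the sparse version of the synthetic benchmark of [2]. In other models it falls short. Take two equal clusters with internal edge probabilities $16\log n/n$ and $4\log n/n$, and probability $\log n/n$ between them. They can be recovered exactly in polynomial time, yet every optimal tree misplaces $n^{1/2+o(1)}$ vertices.

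**Techniques.** All trees on a bottom cluster have the same expected cost, so this part of an optimal tree is chosen by the noise. A vertex from another cluster may sit anywhere inside it, and the subtree may be rebuilt to suit that vertex. We bound the resulting saving without describing the subtree. By exchangeability, a new *genuine* member of the cluster saves almost nothing in this way. A comparison inequality then transfers this statement about averages to the large deviations of foreign vertices.

**Related Work.** The closest result is Theorem 9 of [1]. For two equal clusters with edge probabilities $p>q$, it shows that an optimal tree misplaces a fraction $O(\sqrt{\log n/n}/(p-q))$ of the vertices. This is vacuous for degrees $o(\sqrt{n\log n})$, and it allows $\sqrt{n\log n}$ errors even in dense graphs. The near-optimality of ground-truth trees in [2, 3] requires degrees $\omega(\sqrt{n\log n})$. We know of no earlier exact recovery result for optimal trees, and of no lower bound specific to them.

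The limits for unrestricted estimators are known. See [8, 9] for the planted bisection, [5] for exact recovery in general block models, and [6] for the optimal number of errors. Li et al. [10] and Dreveton et al. [7] analyze top-down and bottom-up procedures in the HSBM. Those procedures do not minimize Dasgupta's cost.

Several ideas in our proofs come from elsewhere. Studying an optimum by adding a vertex is the cavity method [12]. Our nested exponential moments are modeled on the upper bound for the generalized random energy model [13]. The $\infty\to1$ norm is used for sparse graphs in [14], and restricting to a small vertex set to gain independence is a device of [8]. Lemma B.1 extends the argument of [1].

**Preliminaries.** A *cluster tree* $T$ for $G=(V,E)$ is a rooted binary tree with leaf set $V$. Its *clusters* are the leaf sets of its nodes, and $T[u,v]$ is the smallest cluster containing $u$ and $v$. Deleting a set $S$ of leaves and contracting gives the tree $T-S$. We write $e(S)$ for the number of edges inside $S$, and $\mathrm{vol}(S)$ for the sum of the degrees in $S$. Logarithms are natural, and w.h.p. means with probability $1-o(1)$. The function $K(x|y)=x\log(x/y)-x+y$ is jointly convex and satisfies
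$$K(x|y)\ge tx+y(1-e^t)\qquad\text{for all } t\in\mathbb R. \tag{1}$$

**Objective Function.** Dasgupta's cost is $\mathrm{cost}_T(G)=\sum_{uv\in E}|T[u,v]|$, extended linearly to weighted graphs. Its minimum over $T$ is $\mathrm{OPT}(G)$, and we abbreviate $\mathrm{OPT}(G[X])$ to $\mathrm{OPT}(X)$. On a clique with $h$ vertices, every tree costs $(h^3-h)/3$ [1, Thm. 3].

## 2 Optimal Trees in the Hierarchical Stochastic Block Model

**Definition 2.1** (HSBM, following [2, 3])**.** Fix a rooted binary tree $\widetilde T$ with leaf set $[k]$, where $k\ge2$. Fix weights $W_N>0$ on its nodes that strictly increase from the root to the leaves, and fractions $s_i>0$ that sum to $1$. Write $N\vee M$ for the lowest common ancestor of two nodes, and put $P_{ij}=W_{i\vee j}$ and $p_i=W_i$.

The $n$ vertices are divided into bottom clusters $V_i$ of sizes $n_i=(s_i+o(1))n$. Distinct vertices $u\in V_i$ and $v\in V_j$ are joined independently with probability $P_{ij}d/n\le1$, where $d\to\infty$.

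Implicit constants may depend on the fixed parameters. We write $\psi(v)=i$ for $v\in V_i$, and $N\prec M$ if $N$ is a strict descendant of $M$. The quantities $V_N,n_N,s_N$ are unions or sums over the leaves under $N$. The two children of an internal node $M$ are always called $C$ and $C'$.

**Definition 2.2** (Error)**.** A *ground-truth tree* is a cluster tree in which every $V_N$ is a cluster. Let $\mathrm{GT}$ be the least cost of such a tree on $G$. The *error* $\mathrm{err}(T)$ is the least size of a set $S$ such that every nonempty $V_N\setminus S$ is a cluster of $T-S$.

Thus $\mathrm{err}(T)=0$ exactly when $T$ is a ground-truth tree.

**The Exponent.** A vertex has *profile* $\lambda\in\mathbb R_{\ge0}^k$ if it has $s_l\lambda_ld$ neighbors in each $V_l$. Suppose we attach it to a ground-truth tree just above $V_N$. We pay for its own edges, and we pay one more unit for each edge cut above it. The total is about $dn\,c_N(\lambda)$, where
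$$c_N(\lambda)=\sum_l s_{N\vee l}\,s_l\lambda_l+\sum_{M\succ N}\beta_M,\qquad \beta_M=W_Ms_Cs_{C'}.$$
If $\bar\lambda_C$ is the $s$-weighted average of $\lambda$ over the leaves under $C$, then
$$c_M(\lambda)-c_C(\lambda)=s_Cs_{C'}(\bar\lambda_C-W_M). \tag{2}$$

A *type* is a pair $(i,N)$, where $i$ is a leaf and $N\ne i$ is a node. Define
$$I_i(\lambda)=\sum_ls_lK(\lambda_l|P_{il}),\qquad J(i,N)=\min\{I_i(\lambda):c_N(\lambda)\le c_i(\lambda)\},\qquad J=\min_{(i,N)}J(i,N).$$
For a given type, write $c_i(\lambda)-c_N(\lambda)=b+\sum_lw_ls_l\lambda_l$, so that
$$w_l=s_{i\vee l}-s_{N\vee l},\qquad b=\sum_{M\succ i}\beta_M-\sum_{M\succ N}\beta_M .$$
Note that $w_i<0$. Finally, set
$$\Lambda(\theta)=-\theta b+\sum_ls_lP_{il}(1-e^{\theta w_l}),\qquad \lambda^\theta_l=P_{il}e^{\theta w_l}.$$

**Lemma 2.3.** *The function $\Lambda$ is strictly concave and has a maximizer $\theta^*\in(0,\infty)$. We have $J(i,N)=\Lambda(\theta^*)$, and the minimum defining $J(i,N)$ is attained only at $\lambda^{\theta^*}$. Moreover,*
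$$\Lambda'(\theta)=c_N(\lambda^\theta)-c_i(\lambda^\theta),\qquad I_i(\lambda^\theta)=\Lambda(\theta)-\theta\Lambda'(\theta),$$
$$\Lambda'(0)\ge s_i(s_{i\vee N}-s_i)(p_i-W_{\mathrm{parent}(i)})>0 .$$

Positions *inside* a foreign bottom cluster require one more definition. Call $\theta>0$ *safe* for $(i,N)$ if $N$ is internal, or if $N$ is a leaf $j$ and
$$P_{ij}\,e^{\theta w_j}\,\frac{e^{\theta s_j}-1}{\theta s_j}<p_j. \tag{3}$$
The left side increases from $P_{ij}<p_j$ to infinity, so (3) defines an interval $(0,\bar\theta)$. Let
$$J_0=\min_{(i,N)}\ \sup_{\theta\text{ safe}}\Lambda(\theta).$$
Then $0<J_0\le J$. We can now state the main theorem.

**Theorem 2.4.** *Let $G$ be generated from an HSBM and fix $\delta\in(0,1)$. W.h.p., every optimal tree $T$ satisfies:*

1. $\mathrm{err}(T)\le ne^{-(J_0-\delta)d}$;
2. $\mathrm{err}(T)\ge ne^{-(J+\delta)d}$, *provided that this quantity is at least $1$.*

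*Furthermore, $J_0=J$ whenever $k=2$ or $s_1=\dots=s_k$.*

In particular, if $d/\log n\to\infty$, then w.h.p. all optimal trees are ground-truth trees, whatever the cluster sizes.

**Corollary 2.5.** *Suppose that $k=2$ or $s_1=\dots=s_k$, and let $d=\log n$. If $J>1$, then w.h.p. every optimal tree is a ground-truth tree. If $J<1$, then w.h.p. every optimal tree has error $n^{1-J+o(1)}$, and $\mathrm{GT}-\mathrm{OPT}(G)=n^{2-J+o(1)}$.*

The proof rests on three lemmas. The first two are proved in Appendix B. The third is proved in Appendix C, together with Lemma 2.3.

**Lemma 2.6.** *W.h.p., no optimal tree has error greater than $ne^{-(J_0-\delta)d}$.*

**Lemma 2.7.** *If $ne^{-(J+\delta)d}\ge1$, then w.h.p. $\mathrm{GT}-\mathrm{OPT}(G)\ge n^2e^{-(J+\delta/2)d}$.*

**Lemma 2.8.** *If $k=2$ or $s_1=\dots=s_k$, then $J_0=J$.*

We also use a crude bound on degrees. For a large enough constant $\kappa$, every vertex satisfies
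$$\mathbb E\big[\deg(v)\mathbf 1_{\deg(v)>\kappa d}\big]\le\mathbb E\,e^{2\deg(v)-\kappa d}\le e^{-(J+2)d}.$$
By Markov's inequality, w.h.p.
$$\mathrm{vol}(S)\le\kappa d|S|+ne^{-(J+1)d}\qquad\text{for all }S\subseteq V. \tag{4}$$

*Proof of Theorem 2.4 and Corollary 2.5.* Part 1 and the last assertion of the theorem are Lemmas 2.6 and 2.8.

Let $T$ be optimal, and let $S$ attain $\mathrm{err}(T)$. By Lemma 2.6 with a small $\delta$, we have $|S|=o(n)$. In $T-S$, attach each $S\cap V_j$ as a sibling of the cluster $V_j\setminus S$. The result is a ground-truth tree. Each edge meeting $S$ costs at most $n$, and each other edge costs at most $|S|$ more than in $T$. By (4),
$$\mathrm{GT}-\mathrm{OPT}(G)\le n\,\mathrm{vol}(S)+|S||E|\le O(dn)\,\mathrm{err}(T)+n^2e^{-(J+1)d}. \tag{5}$$
Together with Lemma 2.7, this gives part 2. The corollary follows from the theorem, Lemma 2.7 and (5), since $\delta$ is arbitrary. □

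## 3 Comparison with the Information-Theoretic Limit

The Chernoff–Hellinger exponent of the model is
$$J_{\rm CH}=\min_{i\ne j}\max_{t\in[0,1]}\sum_ls_l\big(tP_{il}+(1-t)P_{jl}-P_{il}^tP_{jl}^{1-t}\big)=\min_{i\ne j}\min_\lambda\max\{I_i(\lambda),I_j(\lambda)\}.$$
The second equality is the minimax theorem, since the sum equals $\min_\lambda\,(tI_i+(1-t)I_j)$.

Suppose the labels are drawn independently with probabilities $s_i$. Theorem 2.4 covers this case by conditioning on the labels. For $d=\log n$, the bottom clusters can be recovered exactly in polynomial time if $J_{\rm CH}>1$, and by no method if $J_{\rm CH}<1$ [5]. Given the bottom clusters, average linkage recovers $\widetilde T$ [7, Thm. 1].

Any profile is feasible for at least one of the types $(i,j)$ and $(j,i)$, so $J\le J_{\rm CH}$. We now examine when equality holds.

**Two Clusters.** Let $q$ be the weight of the root.

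**Theorem 3.1.** *For $k=2$,*
$$J=\min\big\{s_1p_1+s_2q-p_1^{s_1}q^{s_2},\ \ s_2p_2+s_1q-p_2^{s_2}q^{s_1}\big\}.$$
*We have $J=J_{\rm CH}$ if and only if $s_1=s_2$ and $p_1=p_2$.*

*Proof.* For the type $(1,2)$,
$$\Lambda(\theta)=s_1p_1(1-e^{-\theta s_2})+s_2q(1-e^{\theta s_1}). \tag{6}$$
Hence $\theta^*=\log(p_1/q)$, both coordinates of $\lambda^{\theta^*}$ equal $p_1^{s_1}q^{s_2}$, and $J(1,2)$ is the first expression in the statement. For the type $(1,\text{root})$, the second term of (6) is replaced by the larger term $-\theta qs_1s_2$. So $J(1,\text{root})\ge J(1,2)$, and the formula follows by symmetry.

Suppose $J=J_{\rm CH}$, and let $\lambda$ minimize $\max\{I_1,I_2\}$. Say it is feasible for $(1,2)$. Since $I_1(\lambda)\le J\le J(1,2)$, it is the minimizer for $(1,2)$. Its coordinates are then equal, so it is also feasible for $(2,1)$, and likewise it is the minimizer for that type. The two minimizers coincide, and both values equal $J$. This gives
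$$s_1\log(p_1/q)=s_2\log(p_2/q),\qquad s_1(p_1-q)=s_2(p_2-q).$$
Since $(x-1)/\log x$ is strictly increasing, $p_1=p_2$ and $s_1=s_2$. Conversely, in that case both exponents equal $(\sqrt{p_1}-\sqrt q)^2/2$. □

In the example of the introduction, $J=1/2$, while taking $t=1/2$ shows that $J_{\rm CH}\ge5/2$.

**Balanced Hierarchies.** Let $\widetilde T$ be complete of depth $L$, so that $k=2^L$. Let $s_i=s=1/k$, and give weight $a_t$ to every node at depth $t$. Then $J_{\rm CH}=(\sqrt{a_L}-\sqrt{a_{L-1}})^2/k$ [7, Example 2].

**Theorem 3.2.** *In this model:*

1. *If $\sqrt{a_t}-\sqrt{a_{t-1}}$ is smallest at $t=L$, then $J=J_{\rm CH}$. This includes weights that grow linearly with depth.*
2. *We always have $J\ge J_{\rm CH}/(4k)$.*
3. *If $a_0=1$, $a_{L-1}\le1+1/k$ and $a_L=4$, then $J\le50J_{\rm CH}/k$.*

*Proof.* (1) For $p\ge q$, applying (1) with $t=\mp\frac12\log(p/q)$ gives
$$K(x|p)+K(y|q)\ge(\sqrt p-\sqrt q)^2\qquad\text{whenever }x\le y. \tag{7}$$
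Suppose $I_i(\lambda)<J_{\rm CH}$. By convexity, the leaves under a node $C$ contribute at least $sK(\bar\lambda_C|\bar P_C)$ to $I_i(\lambda)$, where $\bar P_C$ is the average of $P_{il}$ over these leaves.

If $i\preceq C$, then $\bar P_C\ge W_C$ and $\bar P_{C'}=W_M$. Now (7) forces $\bar\lambda_C>\bar\lambda_{C'}$. With $y=q$, it also forces $\bar\lambda_C>W_M$. By (2), $c_C<c_{C'}$ and $c_C<c_M$.

If $M$ is not an ancestor of $i$, then $\bar P_C\le W_{\mathrm{parent}(M)}$. Now (7) with $x=p$ forces $\bar\lambda_C<W_M$, so $c_M<c_C$.

Every node is reached from $i$ by going up, then possibly passing to a sibling and going down. Hence $c_i(\lambda)<c_N(\lambda)$ for all $N\ne i$, and $J\ge J_{\rm CH}$.

(2) Fix a type, and put $p=a_L$, $q=a_{L-1}$ and $\sigma=s_{i\vee N}$. We have $|w_l|\le\sigma-s$ for $l$ under $i\vee N$, and $w_l=0$ elsewhere. If $\theta(\sigma-s)\le1$, then Lemma 2.3 and the bound $e^x\le1+x+x^2$ for $|x|\le 1$ give
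$$\Lambda(\theta)\ge\theta s(\sigma-s)(p-q)-\theta^2p\sigma(\sigma-s)^2 .$$
Choose $\theta(\sigma-s)=s(p-q)/(2p\sigma)$. Then $J(i,N)\ge s^2(p-q)^2/(4p)\ge J_{\rm CH}/(4k)$.

(3) Take $i$ and $j$ in opposite halves of the tree. By symmetry $b=0$. Each leaf $l$ in the half of $i$ has $u_l:=-w_l\in[\frac12,1]$, and its mirror image has coefficient $+u_l$. Summing over the half of $i$,
$$\Lambda(\theta)=s\sum_l\Big[(P_{il}-1)(1-e^{-\theta u_l})-2(\cosh(\theta u_l)-1)\Big]\le\frac{7\theta}{2k}-\frac{\theta^2}8\le\frac{25}{k^2}.$$
On the other hand, $J_{\rm CH}\ge1/(2k)$. □

**Conclusion.** The link between cost and classification seen in [2] is strong: the error of an optimal tree decays exponentially in the degree, and in some standard models at the best possible rate. However, when $d=\log n$ and $J<1<J_{\rm CH}$, the ground truth can be found efficiently while the cost prefers an incorrect tree to every correct one. We have not determined the exact exponent for $k\ge3$ clusters of unequal sizes when $J_0<J$. We also do not treat the critical case $J=1$, or growing $k$.

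## A Inserting Vertices into an Optimal Tree

Let $H$ be a graph on $h\le n$ vertices with adjacency matrix $A$. Given a symmetric reference matrix $\bar A$ with zero diagonal, put
$$\Delta=\max_{x,y\in[-1,1]^h}|x^\top(A-\bar A)y|.$$

**Lemma A.1.** *For every tree $T$, vertex set $R$ and vector $x\in[-1,1]^h$,*
$$\Big|\sum_{u\ne v}x_u(A-\bar A)_{uv}\,|T[u,v]\cap R|\Big|\le2h\Delta. \tag{8}$$
*Suppose further that the edges are independent with probabilities $O(d/n)$, and that $\bar A=\mathbb EA$. Then there are constants $c,t_0>0$ such that $\mathbb P[\Delta\ge tn\sqrt d]\le e^{-ctn}$ for all $t\ge t_0$.*

*Proof.* Given disjoint blocks of vertices, let $\zeta$ be an independent random sign on each block and zero elsewhere. The sum of $x_u(A-\bar A)_{uv}$ over pairs in a common block equals $\mathbb E\sum_{u,v} x_u\zeta_u(A-\bar A)_{uv}\zeta_v$. It is therefore at most $\Delta$ in absolute value. Now
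$$|T[u,v]\cap R|=|R|-\sum_{t=0}^{|R|-1}\mathbf 1\big[\,|T[u,v]\cap R|\le t\,\big].$$
The $t$-th indicator says that $u$ and $v$ lie in the same maximal cluster with at most $t$ points of $R$. These clusters are disjoint, which proves (8).

The maximum defining $\Delta$ is attained at sign vectors. For fixed sign vectors, the form is a sum of independent, centered, bounded terms with total variance $O(nd)$. Bernstein's inequality and a union bound over at most $4^n$ pairs give the tail bound. □

For a proper subset $U$ of the vertices, let $E(U)$ be the set of edges meeting $U$. Define the *saving*
$$F(H,U)=\mathrm{OPT}(H-U)+h|E(U)|-\mathrm{OPT}(H).$$
It has three elementary properties.

- We have $F\ge0$, since $U$ can be split off at the root.
- Adding an edge that meets $U$ raises $F$ by an amount in $[0,h]$, since it raises $\mathrm{OPT}(H)$ by an amount in $[0,h]$.
- Adding a new vertex, with any edges, to both $H$ and $U$ does not decrease $F$, since that vertex can be split off at the root.

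**Lemma A.2.** *Let all off-diagonal entries of $\bar A$ equal $\rho$, and let $m<h$. There are numbers $z_v$ with $|z_v|\le2h\deg(v)+|E(H)|$ such that*
$$F(H,U)\le\sum_{v\in U}z_v\ \text{ whenever }|U|=m,\qquad\Big|\sum_{v\in R}z_v\Big|\le6h\Delta+\rho hm|R|\ \text{ for every }R.$$

*Proof.* Fix an optimal tree $T$ for $H$, and set
$$y_v=\mathrm{cost}_{T-v}(H-v)+h\deg(v)-\mathrm{cost}_T(H)=\sum_{e\ni v}(h-|T[e]|)-|\{e\not\ni v:v\in T[e]\}|,$$
where $e$ ranges over edges. Using $T-U$ as a tree for $H-U$ gives
$$F(H,U)\le\sum_{e\in E(U)}(h-|T[e]|)-\sum_{e\notin E(U)}|T[e]\cap U|\le\sum_{v\in U}y_v+m|E(U)|.$$
So we take $z_v=y_v+m\deg(v)$. Next,
$$\sum_{v\in R}y_v=\sum_{u\ne v}\mathbf 1_R(u)A_{uv}\big(h+1-|T[u,v]|\big)-\frac12\sum_{u\ne v}A_{uv}|T[u,v]\cap R|.$$
For fixed $T$, this expression is linear in $A$. It vanishes on the clique, because the costs of cliques on $h$ and $h-1$ vertices differ by $h(h-1)$. We may thus replace $A$ by $A-\bar A$, and (8) bounds the result by $5h\Delta$ in absolute value. Finally, $m\,\mathrm{vol}(R)\le m(\rho h|R|+\Delta)$. □

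Extend $G[V_j]$ by a set $U$ of $m$ new vertices, making each pair that meets $U$ an edge independently with probability $\rho=p_jd/n$. Let $\chi_j(m)$ be the expected saving conditional on $G[V_j]$.

**Lemma A.3.** *Fix $\varepsilon>0$ and let $\eta\to0$. W.h.p., $\chi_j(m)\le\varepsilon dnm$ for all $m\le\eta n$.*

*Proof.* The function $\chi_j$ is nondecreasing. After halving $\varepsilon$, it is therefore enough to consider powers of two $m\le2\eta n$.

Fix such an $m$. By symmetry, the saving has the law of $F=F(H,U)$, where $H\sim G(n_j+m,\rho)$ and $U$ is an independent uniform set of $m$ vertices. Let $\bar z$ be the average of the numbers from Lemma A.2. Then
$$F\le m\bar z+\sum_{v\in U}(z_v-\bar z),\qquad|\bar z|\le6\Delta+O(\eta dn).$$
Given $H$, the sum is a centered sample without replacement. Its second moment is thus at most $m\,\mathbb E[h^{-1}\sum_vz_v^2]=O(md^2n^2)$. Lemma A.1 gives $\mathbb E|\bar z|=o(dn)$ and $\mathbb E(|\bar z|-\varepsilon dn/2)_+=o(1)$. Hence, uniformly in $m$,
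$$\mathbb EF=o(dnm),\qquad\mathbb E(F-\varepsilon dnm/2)_+=O(dn\sqrt m).$$
By Jensen's inequality, both bounds also hold for $\chi_j(m)\ge0$. Markov's inequality yields
$$\mathbb P[\chi_j(m)>\varepsilon dnm]\le\min\{o(1),\,O(m^{-1/2})\}.$$
The sum of these bounds over powers of two is $o(1)$. □

The next lemma bounds an exponential moment at a low edge density by a plain expectation at a higher density. It is the source of condition (3).

**Lemma A.4.** *Let $f$ be a function on a Boolean cube that rises by an amount in $[0,\sigma]$ whenever one coordinate changes from $0$ to $1$. Let $\xi$ and $\xi'$ have independent coordinates with means $\alpha$ and $\rho$ respectively. If $\theta>0$ and $\alpha(e^{\theta\sigma}-1)\le\theta\sigma\rho$, then*
$$\mathbb Ee^{\theta f(\xi)}\le e^{\theta\,\mathbb Ef(\xi')}.$$

*Proof.* For one coordinate with increment $x$, convexity gives
$$1+\alpha(e^{\theta x}-1)\le\exp\Big(\frac{\alpha x}\sigma(e^{\theta\sigma}-1)\Big)\le e^{\theta\rho x}.$$
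This is the claim in dimension one. Averaging $f$ over a coordinate preserves the hypothesis on increments, so we may apply it to the coordinates one at a time. □

## B Misplaced Vertices (Continuation of Section 2)

By Lemma A.1, the graph $G$ has $\Delta=O(n\sqrt d)$ w.h.p., with $\bar A=\mathbb EA$. On this event, the number of edges between $V_C$ and $V_{C'}$ is $(\beta_M+o(1))dn$ for each internal node $M$.

### B.1 Placements

A *placement* $\pi$ maps vertices to nodes of $\widetilde T$. It determines the sets
$$S=\{v:\pi(v)\ne\psi(v)\},\quad X_N=\{v:\pi(v)\preceq N\},\quad Y_M=X_C\cup X_{C'},\quad U_j=X_j\setminus V_j .$$
Its *value* is
$$\Gamma(\pi)=\sum_j\mathrm{OPT}(X_j)+\Gamma_{\rm top}(\pi),\qquad\Gamma_{\rm top}(\pi)=\sum_{\substack{uv\in E\\ \pi(u)\vee\pi(v)\text{ internal}}}|Y_{\pi(u)\vee\pi(v)}|.$$
Note that $\Gamma(\psi)=\mathrm{GT}$.

**Lemma B.1.** *There is $\eta=O(d^{-1/4})$ such that, w.h.p., every optimal tree $T$ has a placement with*
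$$\mathrm{err}(T)\le|S|\le\eta n\qquad\text{and}\qquad\mathrm{cost}_T(G)\ge\Gamma(\pi)-n\,e(S).$$

*Proof.* The expected graph is a sum of cliques, one on each $V_N$. The clique on $V_N$ has edge weight $(W_N-W_{\mathrm{parent}(N)})d/n$, where the root's parent is given weight $0$. On the unit clique on $V_N$, the tree $T$ costs
$$\frac{n_N^3-n_N}3+x_N,\qquad x_N=\sum_{\{u,v\}\subseteq V_N}|T[u,v]\setminus V_N|.$$
A ground-truth tree has $x_N=0$ for all $N$. By (8), every tree costs within $n\Delta$ of its expected cost. So an optimal tree has $x_N=O(n^3/\sqrt d)$ for all $N$.

Let $Q_N$ be a minimal cluster of $T$ that misses at most $nd^{-1/4}$ points of $V_N$. One of its children contains $\Omega(n)$ points of $V_N$ and misses more than $nd^{-1/4}$ of them. Thus $\Omega(n^2d^{-1/4})$ pairs in $V_N$ have $T[u,v]\supseteq Q_N$. It follows that $|Q_N\triangle V_N|=O(nd^{-1/4})$.

Any two clusters are nested or disjoint, so $Q_C$ and $Q_{C'}$ are disjoint subsets of $Q_M$. Let $X_C\supseteq Q_C$ and $X_{C'}\supseteq Q_{C'}$ be the children of the smallest cluster containing both, and let $X_{\rm root}=V$. Then $Q_C\subseteq X_C\subseteq Q_M\setminus Q_{C'}$ and $Q_M\subseteq X_M$. Hence $|X_N\triangle V_N|=O(nd^{-1/4})$ for all $N$.

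Let $\pi(v)$ be the lowest node $N$ with $v\in X_N$. Then $|S|=O(nd^{-1/4})$ and $X_N\setminus S=V_N\setminus S$, so $\mathrm{err}(T)\le|S|$.

The edges inside $X_j$ cost at least $\mathrm{OPT}(X_j)$. If $\pi(u)\vee\pi(v)=M$ is internal, then $T[u,v]\supseteq Y_M$ unless $\pi(u)=\pi(v)=M$. In that case both endpoints lie in $S$. □

Let $\deg_l(v)$ be the number of neighbors of $v$ in $V_l$. A vertex $v\in S$ has type $(\psi(v),\pi(v))$. Using the coefficients of this type, put
$$D_v=bd+\sum_lw_l\deg_l(v).$$

**Lemma B.2.** *Suppose that $\Delta=O(n\sqrt d)$, that $m=|S|=o(n)$, and that $\mathrm{vol}(S)=O(dm)$. Then*
$$\Gamma_{\rm top}(\psi)-\Gamma_{\rm top}(\pi)+\sum_jn_j\Big(\sum_{v\in S\cap V_j}\deg_j(v)-\sum_{v\in U_j}\deg_j(v)\Big)=n\sum_{v\in S}D_v+O(n\,e(S))+o(dnm).$$

*Proof.* There are $(\beta_M+o(1))dn$ edges between $V_C\setminus S$ and $V_{C'}\setminus S$. Each contributes
$$n_M-|Y_M|=\sum_{v\in S}\big(\mathbf 1[\psi(v)\prec M]-\mathbf 1[\pi(v)\prec M]\big)$$
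to the left side. Summing over $M$ gives the terms $n\cdot bd$. Other edges that avoid $S$ contribute nothing.

An edge from $v\in S$ to $V_l\setminus S$ contributes $n_{\psi(v)\vee l}-n_{\pi(v)\vee l}+O(m)=nw_l+o(n)$. Here the sum over $j$ supplies the missing term when $\psi(v)=l$ or $\pi(v)=l$. An edge inside $S$ contributes $O(n)$ to each side. □

### B.2 Upper Bound on the Error

*Proof of Lemma 2.6.* For each type choose a safe $\theta$ with $\Lambda(\theta)\ge J_0-\delta/4$. Number the types $1,\dots,r$ so that these values satisfy $\theta_1\le\dots\le\theta_r$. Let $\varepsilon>0$ be a small constant, fixed at the end. Let $G'$ be an independent copy of $G$ with the same bottom clusters.

W.h.p., in both graphs, every set $S$ with $|S|\le\eta n$ spans at most $\varepsilon d|S|$ edges. Indeed, the failure probability is at most
$$2\sum_{1\le m\le\eta n}\Big[\frac{en}m\Big(\frac{O(m)}{\varepsilon n}\Big)^{\varepsilon d}\Big]^m=o(1).$$

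*Step 1: a necessary condition.* Suppose an optimal tree has error greater than $ne^{-(J_0-\delta)d}$. Take its placement from Lemma B.1. Then $m=|S|$ satisfies
$$ne^{-(J_0-\delta)d}<m\le\eta n, \tag{9}$$
and $\mathrm{vol}(S)=O(dm)$ by (4).

Let $H_j$ be the graph on $V_j\cup U_j$ consisting of $G[V_j]$ and the edges between $U_j$ and $V_j$. Put $h_j=n_j+|U_j|$ and $F_j=F(H_j,U_j)$. By the definition of $F_j$, and by splitting off $S\cap V_j$ at the root,
$$\mathrm{OPT}(V_j)+h_j\sum_{v\in U_j}\deg_j(v)-F_j=\mathrm{OPT}(H_j)\le\mathrm{OPT}(X_j)+h_j\Big(\sum_{v\in S\cap V_j}\deg_j(v)+e(S)\Big).$$
Optimality gives $\Gamma(\psi)-\Gamma(\pi)\ge-n\,e(S)$. Combining these bounds with Lemma B.2, we obtain
$$\sum_{v\in S}D_v+\frac1n\sum_jF_j\ge-O(\varepsilon)dm. \tag{10}$$

*Step 2: decoupling.* Fix sizes $m_1,\dots,m_r$ whose sum $m$ satisfies (9). A placement with these sizes is a tuple of disjoint sets $(S_1,\dots,S_r)$, where $S_t$ holds the vertices of type $t$.

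For $v\in S_t$, define a vector $\xi_v$ indexed by $V\setminus V_{\psi(v)}$. Its entry at $u$ indicates whether $uv$ is an edge of $G'$ if $u\in S_1\cup\dots\cup S_{t-1}$, and whether $uv$ is an edge of $G$ otherwise. Each $S_t$ lies within one bottom cluster, so no pair is read twice in the same graph. Hence, for a fixed tuple, all these entries are independent of one another and of the graphs $G[V_j]$. Also, the vectors for $S_t$ do not depend on the later sets.

Let $Z_r(S_1,\dots,S_r)$ be the left side of (10), with $\xi_v$ used as the neighborhood of $v$ outside its own cluster. This changes only entries inside $S$, so (10) implies
$$Z_r\ge-O(\varepsilon)dm. \tag{11}$$

From now on, condition on the graphs $G[V_j]$. W.h.p. they satisfy Lemma A.3. By Markov's inequality, w.h.p. they also satisfy
$$\sum_{v\in V_i}e^{\theta w_i\deg_i(v)}\le n\exp\big(s_ip_i(e^{\theta w_i}-1)d+o(d)\big) \tag{12}$$
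for each type $(i,N)$ and its chosen $\theta$. We show that, on these events, w.h.p. no tuple satisfies (11).

*Step 3: replacing foreign vertices by genuine ones.* For $0\le t<r$, define $Z_t(S_1,\dots,S_t)$ by making two changes to $Z_r$. First, drop the terms $D_v$ of all types greater than $t$. Second, in each $F_j$, replace every vertex of $U_j$ of type greater than $t$ by a fresh vertex. Join it to each point of $V_j$ independently with probability $p_jd/n$, and average over these fresh edges. By Lemma A.3 and the monotonicity of $F$, we have $Z_0\le\varepsilon dm$.

Let $\mathbb E_{t}$ denote expectation conditional also on the vectors of $S_1,\dots,S_t$. We claim that, for fixed $S_1,\dots,S_{t-1}$,
$$\sum_{S_t}\mathbb E_{t-1}\,e^{\theta_tZ_t}\le e^{\theta_t(Z_{t-1}+\gamma_t)},\qquad\text{where}\quad e^{\theta_t\gamma_t}=\frac{\big(ne^{-(J_0-\delta/2)d}\big)^{m_t}}{m_t!}. \tag{13}$$

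Let type $t$ be $(i,N)$, and write $\theta=\theta_t$. For fixed $S_t$, absorb the factors $e^{\theta w_l\xi_v(u)}$, for $v\in S_t$, $l\ne i$ and $u\in V_l$, into the law of the entries. The entries remain independent. The normalizing constant for each vertex is at most
$$\exp\Big(d\sum_{l\ne i}s_lP_{il}(e^{\theta w_l}-1)+o(d)\Big).$$

If $N$ is internal, no $F_j$ depends on these entries. If $N=j$ is a leaf, then $w_j>0$, and the tilted entries indexed by $V_j$ have mean at most $P_{ij}e^{\theta w_j}d/n$. As a function of them, the averaged $F_j/n$ has increments in $[0,s_j+o(1)]$. By (3), Lemma A.4 applies with $\rho=p_jd/n$. It replaces the vertices of $S_t$ by fresh ones, exactly as in the definition of $Z_{t-1}$.

The remaining factor is $\prod_{v\in S_t}e^{\theta bd+\theta w_i\deg_i(v)}$. Its sum over $S_t$ is at most
$$\frac1{m_t!}\Big(\sum_{v\in V_i}e^{\theta bd+\theta w_i\deg_i(v)}\Big)^{m_t}.$$
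By (12), the total factor for each vertex is at most $ne^{-(\Lambda(\theta)-o(1))d}$. This proves (13).

*Step 4: combining the types.* Let $Z^*_t$ be the maximum of $Z_r$ over $S_t,\dots,S_r$, with the earlier sets fixed. We prove by downward induction that
$$\mathbb E_{t-1}e^{\theta_tZ_t^*}\le e^{\theta_t(Z_{t-1}+\gamma_t+\dots+\gamma_r)}.$$
For $t=r$ this follows from (13). For $t<r$, since $\theta_t\le\theta_{t+1}$, Jensen's inequality gives
$$\mathbb E_{t-1}e^{\theta_tZ^*_t}\le\sum_{S_t}\mathbb E_{t-1}\Big[\big(\mathbb E_te^{\theta_{t+1}Z^*_{t+1}}\big)^{\theta_t/\theta_{t+1}}\Big].$$
The induction hypothesis and (13) complete the step.

We have $m_t!\ge m^{m_t}e^{-m}$, so (9) gives $\theta_t\gamma_t\le-\delta dm_t/2+m$. Therefore
$$Z_0+\sum_t\gamma_t\le\Big(\varepsilon-\frac\delta{2\theta_r}+o(1)\Big)dm.$$
Choose $\varepsilon$ small enough. By Markov's inequality, the probability that some tuple with the given sizes satisfies (11) is then $e^{-\Omega(dm)}$. There are at most $(m+1)^r$ size vectors with sum $m$, and $\sum_{m\ge1}(m+1)^re^{-\Omega(dm)}=o(1)$. □

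### B.3 Improving on Every Ground-Truth Tree

*Proof of Lemma 2.7.* The hypothesis implies $d=O(\log n)$. Let $(i,N)$ attain $J$. By Lemma 2.3, for $\theta$ slightly larger than $\theta^*$, the profile $\lambda=\lambda^\theta$ satisfies
$$I_i(\lambda)<J+\delta/2,\qquad g:=c_i(\lambda)-c_N(\lambda)>0,\qquad\lambda_i<p_i .$$

*Step 1: vertices worth moving.* Fix $R\subseteq V_i$ with $|R|=\lfloor nd^{-1/4}\rfloor$. Let $S$ consist of those $v\in R$ with at most $s_i\lambda_id$ neighbors in $V_i\setminus R$, and with exactly $\lfloor s_l\lambda_ld\rfloor$ neighbors in each $V_l$, $l\ne i$.

These events are independent over $v\in R$. By Stirling's formula, each has probability $\alpha=e^{-(I_i(\lambda)+o(1))d}$. Hence $\alpha|R|\to\infty$, and w.h.p.
$$m:=|S|=(1+o(1))\alpha|R|\ge ne^{-(J+\delta/2)d}.$$
The edges inside $R$ are independent of $S$, so w.h.p. only $o(dm)$ of them meet $S$. Recalling that $w_i<0$, we get
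$$e(S)=o(dm),\qquad\mathrm{vol}(S)=O(dm),\qquad\sum_{v\in S}D_v\ge(g-o(1))dm$$
for the placement $\pi$ that sends $S$ to $N$ and agrees with $\psi$ elsewhere.

*Step 2: moving them.* Build a tree by following $\widetilde T$ and using an optimal tree on each $X_j$. If $N$ is internal, attach $S$ as a sibling of $Y_N$. This tree costs at most $\Gamma(\pi)+m\,\mathrm{vol}(S)$. Put $F=F(G[V_i],S)$, so that
$$\mathrm{OPT}(V_i)-\mathrm{OPT}(X_i)=n_i\Big(\sum_{v\in S}\deg_i(v)-e(S)\Big)-F.$$
If $N=j$ is a leaf, splitting off $S$ also gives
$$\mathrm{OPT}(X_j)-\mathrm{OPT}(V_j)\le(n_j+m)\Big(\sum_{v\in S}\deg_j(v)+e(S)\Big).$$
By Lemma B.2,
$$\mathrm{GT}-\mathrm{OPT}(G)\ge(g-o(1))dnm-F. \tag{14}$$

*Step 3: they save little by staying.* Conditional on $S$, the neighborhoods in $V_i\setminus R$ of the vertices of $R$ are independent. They have some law $\nu$ for $v\in S$ and some law $\nu'$ for $v\notin S$. The other edges of $G[V_i]$ are unaffected by the conditioning.

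The unconditional law is $\nu_0=\alpha\nu+(1-\alpha)\nu'$. The law $\nu$ is $\nu_0$ conditioned on a decreasing event. Harris's inequality [15] says that increasing functions of independent bits are nonnegatively correlated. So $\nu$ is stochastically dominated by $\nu_0$, which is in turn dominated by $\nu'$.

The saving increases with the edges that meet $S$. Therefore $\mathbb E[F\mid S]\le\mathbb E'F(H,S)$, where under $\mathbb E'$ the graph $H$ on $V_i$ uses $\nu'$ for *all* vertices of $R$.

This law is invariant under permutations of $R$, so we may replace $S$ by an independent uniform $m$-subset of $R$. Its density with respect to $G(n_i,p_id/n)$ is at most $(1-\alpha)^{-|R|}\le2^n$. The tail bound of Lemma A.1 thus gives $\mathbb E'\Delta=O(n\sqrt d)$. By Lemma A.2,
$$\mathbb E[F\mid S]\le m\cdot O\Big(\frac{n\,\mathbb E'\Delta}{|R|}+dm\Big)=O(nd^{3/4}m).$$
So $F=o(dnm)$ w.h.p., and (14) proves the lemma. □

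## C The Exponent

*Proof of Lemma 2.3.* The two identities follow by differentiation, and strict concavity follows from $w_i\ne0$.

To bound $\Lambda'(0)$, apply (2) to the profile $\lambda^0=(P_{il})_l$ along the path from $i$ to $N$. A step up from $C$ to $M$ raises the value of $c$ by
$$s_{C'}\sum_{l\preceq C}s_l(P_{il}-W_M)\ge s_{C'}s_i(p_i-W_{\mathrm{parent}(i)}).$$
The numbers $s_{C'}$ over these steps sum to $s_{i\vee N}-s_i$. A step down from $M$ to $C$ does not lower the value, since there $\bar\lambda^0_C=W_{i\vee N}\le W_M$.

If $N\succ i$, then $b>0$. Otherwise $w_l>0$ for all $l\preceq N$. In either case $\Lambda(\theta)\to-\infty$ as $\theta\to\infty$, so $\theta^*$ exists and is positive.

The profile $\lambda^{\theta^*}$ is feasible, and $I_i(\lambda^{\theta^*})=\Lambda(\theta^*)$. Conversely, for any feasible $\lambda$, applying (1) with $t=\theta^*w_l$ gives
$$I_i(\lambda)\ge\Lambda(\theta^*)+\theta^*(c_i(\lambda)-c_N(\lambda))\ge\Lambda(\theta^*).$$
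The minimizer is unique because $I_i$ is strictly convex. □

*Proof of Lemma 2.8.* It suffices to consider a type $(i,j)$ with $j$ a leaf and $\bar\theta<\theta^*$, and to show that $\Lambda(\theta)\ge J$ for some $\theta\in(0,\bar\theta]$.

*Equal sizes.* Put $s=1/k$, $\sigma=s_{i\vee j}\ge2s$, $q=P_{ij}$ and $p=\min\{p_i,p_j\}$. Take $\theta=\sigma^{-1}\log(p/q)$. The left side of (3) equals $p(1-e^{-\theta s})/(\theta s)<p_j$, so $\theta<\bar\theta<\theta^*$. Hence $\Lambda'(\theta)>0$ and $\Lambda(\theta)\ge I_i(\lambda^\theta)$.

The function $f(x)=K(e^x|1)$ is convex on $[0,\infty)$ and vanishes at $0$. Keeping only the terms $l=i$ and $l=j$, we get
$$\begin{aligned}\Lambda(\theta)&\ge sp\,f(-\theta(\sigma-s))+sq\,f(\theta(\sigma-s))\\&\ge sp\,f(-\theta(\sigma-s))+(\sigma-s)q\,f(\theta s)\\&=sK(\mu|p)+(\sigma-s)K(\mu|q),\end{aligned}$$
where $\mu=qe^{\theta s}\in(q,p)$.

Let $C\in\{i,j\}$ be a leaf of weight $p$, with parent $M$ and sibling $C'$. Then $q\le W_M<p$ and $s_{C'}\le\sigma-s$. Consider the profile equal to $\mu'=\max\{\mu,W_M\}$ under $M$, and to $P_{Cl}$ elsewhere. By (2), it is feasible for the type $(C,C')$. Therefore
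$$J\le sK(\mu'|p)+s_{C'}K(\mu'|W_M)\le sK(\mu|p)+(\sigma-s)K(\mu|q)\le\Lambda(\theta).$$

*Two clusters.* Let the type be $(1,2)$, let $q$ be the weight of the root, and put $x=\bar\theta$. For $a\in(0,1)$, define
$$\varphi_a(y)=ae^y+1-a-e^{ay}=\sum_{r\ge2}(a-a^r)\frac{y^r}{r!}.$$
Since $x<\theta^*=\log(p_1/q)$, we have $p_1>qe^x$. So (6) gives $\Lambda(x)\ge q\varphi_{s_1}(x)$.

Equality in (3) says that $p_2/q$ is the average of $e^y$ over $y\in[s_1x,x]$. Also $J(2,1)=q\varphi_{s_2}(\log(p_2/q))$, which is a convex function of $p_2/q$. By Jensen's inequality,
$$J(2,1)\le\frac q{s_2x}\int_{s_1x}^x\varphi_{s_2}(y)\,dy=q\sum_{r\ge2}(1-s_2^{r-1})\,\frac{1-s_1^{r+1}}{r+1}\,\frac{x^r}{r!}.$$
Now $1-s_2^{r-1}\le(r-1)s_1$, and $(1-s_1^t)/t$ decreases in $t$. So the coefficient of $x^r/r!$ in the sum is at most $s_1-s_1^r$. Hence $J\le J(2,1)\le q\varphi_{s_1}(x)\le\Lambda(x)$. □
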